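\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\two}[2]{\left\{\begin{array}{l}#1\\[3pt]#2\end{array}\right\}}

\begin{document}

\begin{center}
\textbf{\LARGE A Short Proof of Taneja's Inequalities\\[4pt] among Differences of Gini Means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In 2011, Taneja established three sequences of inequalities among the differences of thirteen means of two positive numbers, most of them Gini means. His proof has 41 separate parts. We write each mean as a linear function of the arithmetic and geometric means plus an exact second-order remainder. All terms of the three sequences turn out to have the same linear part, and a few rough bounds put the remainders in order. The proof uses no derivatives and no earlier inequalities among these differences. It also shows that every inequality is strict for distinct arguments and has the best possible constant. We then give a short proof of Taneja's companion theorem on divergence measures between positive finite probability distributions.
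\end{abstract}

\section{Gini Means and Their Differences}

For $a,b>0$ and $r\ne s$, Gini \cite{gin} introduced the mean
\[
E_{r,s}(a,b)=\left(\frac{a^r+b^r}{a^s+b^s}\right)^{1/(r-s)}.
\]
We need eleven of its special cases, for which we keep the notation of Taneja \cite{tan}. Five of them are the familiar power means
\[
H=\frac{2ab}{a+b},\quad G=\sqrt{ab},\quad N_1=\frac{(\sqrt a+\sqrt b)^2}{4},\quad
A=\frac{a+b}{2},\quad S=\sqrt{\frac{a^2+b^2}{2}},
\]
and the other six are
\begin{align*}
P_1&=E_{-3,-2}=\frac{ab(a^2+b^2)}{a^3+b^3}, & P_2&=E_{-2,-1}=\frac{ab(a+b)}{a^2+b^2},\\
P_3&=E_{-3/2,-1/2}=\frac{ab}{a-\sqrt{ab}+b}, & P_4&=E_{-1/2,0}=\frac{4ab}{(\sqrt a+\sqrt b)^2},\\
P_5&=E_{1/2,1}=\frac{(a+b)^2}{(\sqrt a+\sqrt b)^2}, & P_6&=E_{1,2}=\frac{a^2+b^2}{a+b}.
\end{align*}
To these we add $N_2=\sqrt{AN_1}$ and Heron's mean $N_3=(2A+G)/3$. For two means $X$ and $Y$ we put $D_{XY}=X-Y$.

In \cite{ref}, Taneja compared differences of $H,G,N_1,N_2,N_3,A,S$ through their second derivatives. In \cite[Theorem 3.1]{tan} he extended the comparison to all thirteen means, and obtained the three sequences stated in Theorem \ref{main} below. The proof in \cite{tan}, which is the only complete one known to us, treats 41 inequalities one at a time. Nine are quoted from earlier work. The others are settled by factoring polynomials in $\sqrt{a/b}$ of degree up to 16, often after squaring once or twice. The sequel \cite{seq} quotes the theorem and derives further inequalities by the same method. Shi, Li and Zhang \cite{slz} studied the differences from \cite{ref} through Schur-geometric convexity.

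Our purpose is to prove the whole theorem with one small identity for each \emph{mean}, in place of a factorization for each \emph{inequality}. Section 2 gives these identities and bounds their remainders. Section 3 deduces the theorem, and Section 4 treats the divergence measures.

Some of the ingredients have precedents. Reduction to one variable by homogeneity is standard. So is measuring a difference of means against $A-G$; see Kouba \cite{kou} for power means. Li and Qi \cite{liq} used linear relations among differences to merge the proofs of some inequalities for the Neuman--S\'andor mean. The numbers $c_M$ below carry the same information as the second derivatives at $a=b$ from which Taneja finds his constants \cite[Remark 3.1]{tan}. What we add is the use of one set of exact remainders for all the inequalities.

\section{Expansion of the Means}

All the means are homogeneous of degree one, and they coincide when $a=b$. We therefore assume in this section that $a\ne b$ and $A=1$, and we write
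\[
g=G\in(0,1),\qquad t=1-g.
\]
The remainders will be expressed through six positive quantities:
\begin{gather*}
\mu=\frac{1}{2(1+g)},\qquad \nu=\frac{1}{8(1+N_2)^2},\qquad \sigma=\frac{2}{2-g+S},\\[4pt]
u_1=\frac{20+16g-g^2}{4-3g^2},\qquad u_2=\frac{6+4g}{2-g^2},\qquad u_3=\frac{4}{2-g}.
\end{gather*}

\begin{lemma}\label{expand}
Each of the thirteen means satisfies $M=1+c_Mt+\rho_Mt^2$, with $c_M$ and $\rho_M$ as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}[t]{c|c|c|c}
M&\text{value}&c_M&\rho_M\\ \hline
P_6&2-g^2&2&-1\\
S&\sqrt{2-g^2}&1&-\sigma\\
P_5&2/(1+g)&1/2&\mu\\
A&1&0&0\\
N_2&\sqrt{(1+g)/2}&-1/4&-\nu\\
N_3&(2+g)/3&-1/3&0\\
N_1&(1+g)/2&-1/2&0
\end{array}
\qquad
\begin{array}[t]{c|c|c|c}
M&\text{value}&c_M&\rho_M\\ \hline
G&g&-1&0\\
P_4&2g^2/(1+g)&-3/2&\mu\\
H&g^2&-2&1\\
P_3&g^2/(2-g)&-3&u_3\\
P_2&g^2/(2-g^2)&-4&u_2\\
P_1&g^2(2-g^2)/(4-3g^2)&-6&u_1
\end{array}
\]
\end{lemma}

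\begin{proof}
Since $a+b=2$ and $ab=g^2$, we have
\[
(\sqrt a+\sqrt b)^2=2(1+g),\qquad a^2+b^2=2(2-g^2),\qquad a^3+b^3=2(4-3g^2).
\]
This gives the listed values. The expansions of $P_6,A,N_3,N_1,G,H$ are immediate. That of $P_5=1/(1-t/2)$ is the geometric series with remainder, and $P_4=P_5-2t$. For $S$ and $N_2$, divide the identities
\[
S^2-(1+t)^2=-2t^2,\qquad N_2^2-(1-t/4)^2=-t^2/16
\]
by $S+1+t=2-g+S$ and by $N_2+1-t/4=(1+N_2)^2/2$, respectively. For $P_3$, $P_2$ and $P_1$, the assertions are the identities
\begin{align*}
g^2-(3g-2)(2-g)&=4(1-g)^2,\\
g^2-(4g-3)(2-g^2)&=(6+4g)(1-g)^2,\\
g^2(2-g^2)-(6g-5)(4-3g^2)&=(20+16g-g^2)(1-g)^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{bounds}
For $0<g<1$ we have
\begin{gather}
\tfrac14<\mu<\tfrac12,\qquad 8\nu<\mu<12\nu,\qquad \nu<\tfrac1{20},\label{ba}\\
\tfrac7{12}<\sigma<1,\qquad 1<\sigma+\mu<\tfrac54,\qquad 7\sigma+2\mu>5,\label{bb}\\
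1<\tfrac12u_3<\tfrac13u_2<\tfrac15u_1,\qquad u_3<4,\qquad 6\sigma-1<u_2<10.\label{bc}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{For (\ref{ba}):} The bounds on $\mu$ are clear. As $1/\sqrt2<N_2<1$ and $\mu=1/(4N_2^2)$, the ratio $\mu/\nu=2(1+1/N_2)^2$ lies between $8$ and $6+4\sqrt2<12$. Also $1/\nu>12+8\sqrt2>20$.

\smallskip
\noindent\textbf{For (\ref{bb}):} From $1<S<\sqrt2<\frac32$ we get $\sigma>2-\sqrt2>\frac7{12}$ and the two inner inequalities in
\begin{equation}\label{lin}
\frac{4+g}{7}<\frac{4}{7-2g}<\sigma<\frac{2}{3-g}<\frac{2+g}{3}.
\end{equation}
The outer ones follow by cross-multiplication, as does $\frac{1-g}{2}<\mu<\frac{2-g}{4}$. These linear bounds give $\sigma<1$, $7\sigma+2\mu>5$ and $\sigma+\mu<\frac{14+g}{12}<\frac54$. Finally,
\[
\sigma+\mu>\frac{4}{7-2g}+\frac{1}{2+2g}=1+\frac{(2g-1)^2}{(7-2g)(2+2g)}\ge1.
\]

\noindent\textbf{For (\ref{bc}):} Along the list
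\[
1=\frac44,\qquad \frac{u_3}{2}=\frac{4+2g}{4-g^2},\qquad
\frac{u_2}{3}=\frac{4+\frac83g}{4-2g^2},\qquad
\frac{u_1}{5}=\frac{4+\frac{16-g}{5}g}{4-3g^2},
\]
the numerators increase and the denominators decrease. The definitions show that $u_3<4$ and $3+2g<u_2<10$, and (\ref{lin}) gives $6\sigma-1<3+2g$.
\end{proof}

\section{Sequences of Inequalities}

An inequality sign next to a brace applies to every row inside the brace. A sign between two braces applies to every pair of rows. The three sequences below are those of \cite[Theorem 3.1]{tan}.

\begin{theorem}\label{main}
For all $a,b>0$ we have
\begin{align}
&\tfrac18D_{P_6P_1}\le\tfrac16D_{P_6P_2}\le D_{SA}\le\tfrac13D_{SH}\le\tfrac12D_{AH}\notag\\
&\quad\le\two{\frac49D_{P_6N_2}}{\two{\frac37D_{P_6N_3}}{\frac25D_{SP_4}}\le\two{\frac25D_{P_6N_1}}{\frac27D_{P_6P_4}}}
\le\tfrac13D_{P_6G}\le\two{\frac25D_{P_5H}}{\frac23D_{AP_4}}\notag\\
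&\quad\le4D_{N_2N_1}\le\tfrac43D_{N_2G}\le D_{AG}\le4D_{AN_2}\le\tfrac23D_{P_5G}\notag\\
&\quad\le D_{P_5N_1}\le\tfrac65D_{P_5N_3}\le\tfrac43D_{P_5N_2}\le2D_{P_5A},\label{s1}\\[10pt]
&D_{SA}\le\two{\frac45D_{SN_2}}{\frac34D_{SN_3}}\le\tfrac23D_{SN_1}
\le\two{\frac13D_{P_6G}}{\frac12D_{SG}}\le\tfrac25D_{P_5H},\label{s2}\\[10pt]
&\two{\frac18D_{P_6P_1}}{\frac2{13}D_{P_5P_1}}\le\two{\frac16D_{P_6P_2}}{\frac29D_{P_5P_2}}
\le\tfrac27D_{P_5P_3}\le\tfrac49D_{P_6N_2}\le D_{P_6S}\le D_{AG}.\label{s3}
\end{align}
Every inequality is strict when $a\ne b$. None remains true for all $a,b>0$ if its right side is multiplied by a constant less than $1$.
\end{theorem}

\begin{proof}
All terms vanish when $a=b$, so let $a\ne b$ and $A=1$. Comparison with the table shows that the coefficient of $D_{XY}$ in (\ref{s1})--(\ref{s3}) is always $1/(c_X-c_Y)$. By Lemma \ref{expand}, every term therefore has the form
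\begin{equation}\label{key}
\frac{D_{XY}}{c_X-c_Y}=t-R_{XY}\,t^2,\qquad\text{where}\quad R_{XY}=\frac{\rho_Y-\rho_X}{c_X-c_Y}.
\end{equation}
Each $R_{XY}$ is bounded, so the ratio of any two terms tends to $1$ as $t\to0$. This proves the last assertion. It remains to show that $R_{XY}$ decreases strictly along each sequence. We list its values in the order of the statement and apply Lemma \ref{bounds}.

\begin{enumerate}
\item \textbf{For (\ref{s1}):} The first line becomes
\[
\frac{1+u_1}{8}>\frac{1+u_2}{6}>\sigma>\frac{1+\sigma}{3}>\frac12.
\]
This holds because $3u_1>5u_2>4u_2+1$, $u_2>6\sigma-1$ and $\sigma>\frac12$. The second line becomes
\[
\frac12>\two{\frac49(1-\nu)}{\two{\frac37}{\frac25(\sigma+\mu)}>\two{\frac25}{\frac27(1+\mu)}}
>\frac13>\two{\frac25(1-\mu)}{\frac23\mu}.
\]
The three comparisons involving $\sigma$ say that $1<\sigma+\mu<\frac54$ and $7\sigma+2\mu>5$. The others need only $\frac16<\mu<\frac12$ and $0<\nu<\frac14$. The last two lines become
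\[
\two{\frac25(1-\mu)}{\frac23\mu}>4\nu>\tfrac43\nu>0>-4\nu>-\tfrac23\mu>-\mu>-\tfrac65\mu>-\tfrac43(\mu+\nu)>-2\mu.
\]
Here $\frac25(1-\mu)>\frac15>4\nu$, and the rest follows from $\mu>6\nu>0$.

\item \textbf{For (\ref{s2}):} We need
\[
\sigma>\two{\frac45(\sigma-\nu)}{\frac34\sigma}>\tfrac23\sigma>\two{\frac13}{\frac12\sigma}>\tfrac25(1-\mu).
\]
This follows from $\sigma>\frac12>6\nu>0$, $\mu>\frac16$ and $\sigma>1-\mu$.

\item \textbf{For (\ref{s3}):} We need
\[
\two{\frac18(1+u_1)}{\frac2{13}(u_1-\mu)}>\two{\frac16(1+u_2)}{\frac29(u_2-\mu)}
>\tfrac27(u_3-\mu)>\tfrac49(1-\nu)>1-\sigma>0.
\]
The two upper entries were compared in Part 1, and $\sigma<1$ by (\ref{bb}). With denominators cleared, the other seven comparisons are
\begin{align*}
9u_1+9+16\mu&>16u_2, &&\text{true since } 9u_1>15u_2 \text{ and } 9+16\mu>13>u_2;\\
12u_1&>13u_2+13+12\mu, &&\text{true since } 12u_1>20u_2>13u_2+21;\\
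9u_1+4\mu&>13u_2, &&\text{true since } 9u_1>15u_2;\\
7u_2+7+12\mu&>12u_3, &&\text{true since } 7u_2>\tfrac{21}2u_3 \text{ and } 7>\tfrac32u_3;\\
7u_2+2\mu&>9u_3, &&\text{true since } 7u_2>\tfrac{21}2u_3;\\
9u_3+14\nu&>14+9\mu, &&\text{true since } 9u_3>18>14+8\mu \text{ and } 14\nu>\mu;\\
9\sigma&>5+4\nu, &&\text{true since } 9\sigma>\tfrac{21}4 \text{ and } 4\nu<\tfrac15.
\end{align*}
\end{enumerate}
All three sequences now follow from (\ref{key}).
\end{proof}

\begin{remark}
Parts 7 and 10 of the proof in \cite{tan} are headed $D_{AH}\le\frac23D_{SP_4}$ and $D_{SP_4}\le\frac45D_{P_6N_1}$. By the last assertion of Theorem \ref{main}, these constants are too small. The correct values are $\frac45$ and $1$, as in the statement of the theorem both there and here.
\end{remark}

\section{Connections with Divergence Measures}

Let $P=(p_1,\dots,p_n)$ and $Q=(q_1,\dots,q_n)$ be probability distributions with positive entries. The Jensen--Shannon divergence $I$, the $J$-divergence, the arithmetic--geometric divergence $T$ and the symmetric chi-square divergence $\Psi$ are
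\begin{align*}
I&=\frac12\sum_{i=1}^n\left(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\right), &
J&=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i},\\
T&=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}, &
\Psi&=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\end{align*}
The next result is \cite[Theorem 4.1]{tan}. We prove all of it, including the inequalities that \cite{tan} quotes from earlier work. Part (ii) of the proof is Taneja's method of comparing second derivatives, applied in a different variable. The identity $J=4(I+T)$ is also known; see \cite{sym}.

\begin{theorem}
For $P$ and $Q$ as above, and with $D_{XY}$ standing for $\sum_iD_{XY}(p_i,q_i)$, we have
\begin{align*}
&\two{\frac25D_{P_5H}}{\frac23D_{AP_4}\le I}\le4D_{N_2N_1}\le\tfrac43D_{N_2G}\le D_{AG}\le4D_{AN_2}\le\tfrac23D_{P_5G}\\
&\qquad\le\two{D_{P_5N_1}\le\frac65D_{P_5N_3}\le\frac43D_{P_5N_2}\le2D_{P_5A}}{\frac18J}\le T\le\tfrac1{16}\Psi.
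\end{align*}
\end{theorem}

\begin{proof}
It is enough to compare the $i$th summands, which we denote by the same letters. They are symmetric and homogeneous of degree one. We may thus replace $(p_i,q_i)$ by $(1+z,1-z)$ with $0\le z<1$. Then $g=\sqrt{1-z^2}$ and
\begin{gather*}
I=\tfrac12\bigl[(1+z)\ln(1+z)+(1-z)\ln(1-z)\bigr],\\
T=-\ln g,\qquad J=4(I+T),\qquad \Psi=8(g^{-2}-1).
\end{gather*}
Theorem \ref{main} leaves three double inequalities to prove.

\medskip
\noindent\textbf{(i) For $2D_{P_5A}\le T\le\frac1{16}\Psi$:} Integrate $4/(1+x)^2\le1/x\le1/x^3$ over $g\le x\le1$.

\medskip
\noindent\textbf{(ii) For $\frac23D_{AP_4}\le I\le4D_{N_2N_1}$:} The three expressions are smooth even functions of $z\in(-1,1)$ that vanish at $0$. Hence it suffices to order their second derivatives in $z$. We have $g^2\,d^2I/dz^2=1$, and for a function $F$ of $g$,
\[
g^2\frac{d^2}{dz^2}F(g)=(1-g^2)F''(g)-\frac{F'(g)}{g}.
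\]
For $F=\frac23D_{AP_4}$ we have $F'=-\frac43g(2+g)(1+g)^{-2}$ and $F''=-\frac83(1+g)^{-3}$. For $F=4D_{N_2N_1}$ we have $F'=N_2^{-1}-2$ and $F''=-\frac14N_2^{-3}$. Since $1+g=2N_2^2$, the required comparison is
\[
\frac{4g}{(1+g)^2}\le1\le\frac{2-(2-g)N_2}{g}.
\]
It holds because $(1-g)^2\ge0$ and $N_2\le1$.

\medskip
\noindent\textbf{(iii) For $\frac23D_{P_5G}\le\frac18J\le T$:} Parts (i) and (ii), together with (\ref{s1}), give $I\le T$. The relation $P_5-P_4=2(A-G)$ and the same two parts then yield
\[
\tfrac23D_{P_5G}=\tfrac12\left(\tfrac23D_{AP_4}+2D_{P_5A}\right)\le\tfrac12(I+T)=\tfrac18J\le T.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{gin} C. Gini, Di una formula comprensiva delle medie, \textit{Metron} \textbf{13} (1938), 3--22.

\bibitem{kou} O. Kouba, Bounds for the ratios of differences of power means in two arguments, arXiv:1006.1460 (2010).

\bibitem{liq} W.-H. Li and F. Qi, A unified proof of inequalities and some new inequalities involving Neuman--S\'andor mean, arXiv:1312.3500 (2013).

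\bibitem{slz} H.-N. Shi, D.-M. Li and J. Zhang, Refinements of inequalities among difference of means, \textit{Int. J. Math. Math. Sci.} \textbf{2012}, Article ID 315697.

\bibitem{sym} I. J. Taneja, Generalized symmetric divergence measures and inequalities, arXiv:math/0501301 (2005).

\bibitem{ref} I. J. Taneja, Refinement of inequalities among means, \textit{J. Combin. Inform. System Sci.} \textbf{31} (2006); arXiv:math/0505192.

\bibitem{tan} I. J. Taneja, Sequences of inequalities among differences of Gini means and divergence measures, arXiv:1105.5802 (2011). Journal version: doi:10.2478/v10294-012-0014-2. Our numbering and comparisons refer to the arXiv version.

\bibitem{seq} I. J. Taneja, Refinement of Gini-means inequalities and connections with divergence measures, arXiv:1111.5241 (2011).

\end{thebibliography}

\end{document}
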